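# Minimal-energy population dynamics: Sharp well-posedness and regularity on the torus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods such as DICE and action matching learn the gradient field of least kinetic energy that is compatible with a population, and they generate samples by integrating it. This field need not be Lipschitz, so it is unclear whether integrating it returns the population. We determine how much regularity is needed on the flat torus. Suppose that the density has $\alpha$ spatial derivatives in $L^p$ and the gradient field has $\beta$ derivatives in the conjugate Lebesgue space, with suitable integrability in time. If $\alpha+\beta>1$, then exactly one flow of the field generates the population, even if the density vanishes, jumps, or is unbounded. For Hölder densities that are bounded below, the flow is also smoother than the field. If both density and field are of class $C^\gamma$ with non-integer $\gamma>1/2$, then the flow is a diffeomorphism of class $C^{\min(2\gamma,\gamma+1)}$, and this exponent is optimal. This gives an inference error bound that involves no derivative of the learned field. The threshold is sharp in dimensions $d\ge2$. For $\alpha+\beta<1$, we construct an almost uniform population for which every deterministic sampler that follows the exact minimal-energy field produces a singular law.

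## 1 Introduction

### 1.1 From learned vector fields to generated populations

Many vector fields transport a given curve of probability densities $t\mapsto\rho_t$. The one with the least kinetic energy is a gradient $u=\nabla s$, and it can be inferred from unpaired samples of the marginals. New samples are then obtained from $\dot X=\nabla s(t,X)$. A main argument of Blickhan et al. (2025) for this procedure is that the resulting trajectories can be much better behaved than those that produced the data.

Two examples show that the matter is delicate. First, a divergence-free Hölder field can have branching trajectories, while the minimal-energy field of its uniform population is zero. Second, let a positive density $\rho_0$ on the circle translate at unit speed. The sample dynamics are smooth, but the minimal-energy field is $u_t=1-c/\rho_t$ for a constant $c>0$, and it is as rough as the density. Minimizing the energy can thus destroy the regularity on which the theory of ordinary differential equations relies.

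Three questions therefore arise even with unlimited data. Does the field determine the population? Can a deterministic flow of the field generate it? How regular and how stable is that flow? We show that the answers are governed by the *sum* of the regularities of density and field.

### 1.2 Literature review

**Learning minimal-energy fields.** Action matching (Neklyudov et al., 2023) and the discrete inverse continuity equation method, DICE (Blickhan et al., 2025), target this field. The error analysis of DICE assumes a $C^2$ flow. Its inference bound is exponential in the Hessian of the learned potential, and the control of that Hessian is left open. Yi et al. (2026) obtain minimax rates for estimating the field under the assumption that it is at least Lipschitz. The regular curves of Ambrosio and Gigli (2008) also have Lipschitz fields. The possible irregularity of the minimal-energy field is one reason why Berman et al. (2026) and Schwerdtner et al. (2026) turn to other compatible fields.

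**Flows of rough fields.** The general uniqueness theory asks for one weak derivative (DiPerna and Lions, 1989; Ambrosio, 2004; Bianchini and Bonicatto, 2020); see De Philippis and Franchi (2026) and Huysmans (2026) for recent developments. Hölder continuity of any order below one is insufficient, even with constant density (Alberti et al., 2014). Additional structure can lower the requirement, as for Newton's equation (Champagnat and Jabin, 2010) and for random fields (Colombo et al., 2026). The structure used here is that the field is a gradient. We borrow the idea of a Lipschitz estimate along typical trajectories from Crippa and De Lellis (2008) and Caravenna and Crippa (2021).

**Regularity of transport maps.** Between two positive Hölder densities, the optimal map gains one derivative (Caffarelli, 1992; Cordero-Erausquin, 1999), and so does the map of Dacorogna and Moser (1990). Stéphanovitch (2024) proves a gain of this kind for the heat-flow map of Kim and Milman (2012). These results concern a single map, whereas a minimal-energy flow is a limit of arbitrarily long compositions of optimal maps. Such compositions realize every diffeomorphism isotopic to the identity (Abdelgalil and Georgiou, 2026). For smooth solutions of the Euler equations, control of divergence and curl is known to improve the regularity of the Lagrangian map (Coutand and Shkoller, 2012).

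### 1.3 Our approach: Following samples along the heat flow

**Changing coordinates.** At each time we add Gaussian noise to the population and move the sample with the probability flow of a diffusion model (Song et al., 2021). This change of coordinates plays the role that the transformation of Zvonkin (1974) plays for stochastic equations. Schwerdtner et al. (2026) also combine physical time with a sampling time, and they select the field for which the two motions commute. We keep the minimal-energy field and compute the failure to commute.

**Using the gradient structure.** The commutator turns out to depend only on the vorticity of the noised velocity. For a gradient field, this vorticity comes entirely from the local covariance of density and velocity. As in Constantin et al. (1994), the covariance has size $\ell^{\alpha+\beta}$ at length scale $\ell$ when $\alpha,\beta<1$. In the new coordinates, the field therefore behaves as if it had $\alpha+\beta$ derivatives.

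### 1.4 Summary of contributions

All results are on the flat torus and concern exact marginals.

- Proving that a gradient field has a unique flow generating its population when density and field have fractional regularities with $\alpha+\beta>1$, without pointwise bounds on the density (Theorem 3).
- Establishing, for Hölder fields and Hölder densities bounded below, uniqueness of every trajectory when $\alpha+\beta\ge1$. When $\alpha+\beta>1$, we obtain a gain of regularity and a Hessian-free inference bound (Theorem 5).
- Deducing that DICE trajectories converge when a positive density and some compatible field are Hölder continuous in space and time with exponent above $1/2$ (Corollary 7).
- Showing that for $\alpha+\beta<1$ and $d\ge2$ the exact field need not determine the population, and that every deterministic sampler can collapse (Theorem 8).

### 1.5 Outline

Section 2 fixes the setting and Section 3 derives the change of coordinates. Section 4 treats well-posedness, Section 5 regularity and inference errors, and Section 6 sharpness. Section 7 concludes. The longer proofs are in Appendix A.

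## 2 Describing transport with rough fields

We introduce gradient couples in Section 2.1 and samplers in Section 2.2.

### 2.1 Gradient couples

Let $\mathbb T=(\mathbb R/2\pi\mathbb Z)^d$ carry the normalized Lebesgue measure. We identify functions on $\mathbb T$ with periodic functions, lift curves to $\mathbb R^d$, and take convolutions over $\mathbb R^d$.

A *population* is a weakly continuous curve $(\rho_t)_{t\in[0,T]}$ of probability densities. A Borel field $u$ is *compatible* with $\rho$ if $\int_0^T\!\int|u_t|\rho_t\,dx\,dt<\infty$ and
$$\partial_t\rho+\nabla\cdot(\rho u)=0$$
in distributions. We call $(\rho,u)$ a *gradient couple* if in addition $u_t=\nabla s_t$ with $s_t\in W^{1,1}(\mathbb T)$ for almost every $t$. If $\rho$ is bounded and $u$ is square integrable, then such a $u$ is the unique compatible field that minimizes the kinetic energy $\frac12\int_0^T\!\int|u_t|^2\rho_t\,dx\,dt$ (Ambrosio et al., 2005, Section 8.4).

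### 2.2 Generating samples with rough fields

A *trajectory* is an absolutely continuous curve with $\dot X_t=u_t(X_t)$ for almost every $t$. A *sampler* is a Borel map that assigns to $\rho_0$-almost every $x$ a trajectory $t\mapsto\phi_t(x)$ starting at $x$. It *generates* $\rho$ if $(\phi_t)_\#\rho_0=\rho_t$ for all $t$.

We use the superposition principle (Ambrosio and Crippa, 2014, Theorem 3.4): if $u$ is compatible with $\rho$, then there is a random trajectory $X$ with $X_t\sim\rho_t$ for all $t$. This also holds for curves of measures without densities. It does not assert that $X$ is a function of $X_0$.

## 3 Population dynamics in heat-flow coordinates

In Section 3.1, we compute the commutator of noising and physical motion. In Section 3.2, we derive the equation satisfied by a noised sample.

### 3.1 Noising a population

Let $P_\tau=e^{\tau\Delta}$, with Gaussian kernel $G_\tau$. For a compatible field $u$ and $\tau>0$, set
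$$\rho^\tau=P_\tau\rho,\qquad u^\tau=\frac{P_\tau(\rho u)}{\rho^\tau},\qquad b^\tau=-\nabla\log\rho^\tau .$$
These functions are smooth in $(\tau,x)$, and $\rho^\tau$ has a positive lower bound depending only on $\tau$ and $d$. The field $u^\tau$ transports $\rho^\tau_t$ in the variable $t$, and $b^\tau$ transports it in $\tau$. Their commutator is
$$F^\tau=\partial_\tau u^\tau-\partial_tb^\tau+(b^\tau\cdot\nabla)u^\tau-(u^\tau\cdot\nabla)b^\tau .$$

**Proposition 1 (The commutator is determined by the vorticity).** *For almost every $t$,*
$$F_i^\tau=\frac1{\rho^\tau}\sum_j\partial_j(\rho^\tau\Omega^\tau_{ij}),\qquad \Omega^\tau_{ij}=\partial_ju^\tau_i-\partial_iu^\tau_j. \tag{1}$$
*For a gradient couple, $\Omega^\tau_{ij}=\partial_j(Q^\tau_i/\rho^\tau)-\partial_i(Q^\tau_j/\rho^\tau)$, where*
$$Q^\tau(x)=\frac12\iint G_\tau(x-y)G_\tau(x-z)\big(\rho(y)-\rho(z)\big)\big(u(y)-u(z)\big)\,dy\,dz. \tag{2}$$

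*Proof.* We omit $\tau$ and sum over $j$. The heat equations for density and flux give
$$\partial_\tau u_i=\Delta u_i-2b_j\partial_ju_i .$$
The continuity equation gives $\partial_t\log\rho=-\nabla\cdot u+u\cdot b$, and therefore
$$\partial_tb_i=\partial_i\partial_ju_j-b_j\partial_iu_j-u_j\partial_ib_j .$$
Since $\partial_ib_j=\partial_jb_i$, we obtain $F_i=\partial_j\Omega_{ij}-b_j\Omega_{ij}$, which is (1). Expanding (2) gives $Q^\tau=P_\tau(\rho u)-P_\tau\rho\,P_\tau u$. Thus $u^\tau=P_\tau u+Q^\tau/\rho^\tau$, and $P_\tau u=\nabla P_\tau s$ has no vorticity. ∎

### 3.2 The motion of a noised sample

Fix $0<\tau<\tau_0$ and an absolutely continuous curve $X$. For each $t$ and $\theta\in[\tau,\tau_0]$, define a point $Z^\theta_t$ and a matrix $A_t^\theta$ by
$$\partial_\theta Z^\theta_t=b^\theta_t(Z_t^\theta),\quad Z^\tau_t=X_t,\qquad\quad \partial_\theta A^\theta_t=-A^\theta_t\,Db^\theta_t(Z^\theta_t),\quad A_t^{\tau_0}=I. \tag{3}$$

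**Proposition 2 (Equation of motion after noising).** *The curve $Y_t=Z_t^{\tau_0}$ is absolutely continuous, and for almost every $t$,*
$$\dot Y_t=u_t^{\tau_0}(Y_t)-\int_\tau^{\tau_0}A^\theta_tF^\theta_t(Z^\theta_t)\,d\theta+A^\tau_t\big(\dot X_t-u^\tau_t(X_t)\big). \tag{4}$$

*Proof.* We have $\partial_t\rho^\theta=-\nabla\cdot P_\theta(\rho u)$. Hence $t\mapsto b_t$ is the primitive of an integrable function with values in $C^2([\tau,\tau_0]\times\mathbb T)$. The solution of (3) depends in a $C^1$ manner on the field and the initial value, so we may differentiate it in $t$. The defect $E^\theta=\dot Z^\theta-u^\theta(Z^\theta)$ then satisfies
$$\partial_\theta E^\theta=Db^\theta(Z^\theta)E^\theta-F^\theta(Z^\theta).$$
It follows that $\partial_\theta(A^\theta E^\theta)=-A^\theta F^\theta(Z^\theta)$. Integration in $\theta$ gives (4). ∎

## 4 Well-posedness without bounds on the density

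Section 4.1 states the first main result. Section 4.2 applies it to interpolation by optimal transport.

### 4.1 Existence and uniqueness of the generating flow

For $0<\alpha<1$ and $1\le p\le\infty$, let
$$\|f\|_{\alpha,p}=\|f\|_{L^p}+\sup_{h\ne0}|h|^{-\alpha}\|f(\cdot+h)-f\|_{L^p}.$$
This norm is finite for $f\in W^{\alpha,p}$, and it is the Hölder norm when $p=\infty$.

**Assumption 1 (More than one derivative in total).** *The pair $(\rho,u)$ is a gradient couple. There are $\alpha,\beta\in(0,1)$ with $\alpha+\beta>1$ and $p,q\in[1,\infty]$ with $1/p+1/q=1$ such that*
$$\int_0^T\|\rho_t\|_{\alpha,p}\big(1+\|u_t\|_{\beta,q}\big)\,dt<\infty .$$

For example, it suffices that $\rho,u\in L^2(0,T;H^\gamma)$ with $\gamma>1/2$. It also suffices that $\rho\in L^\infty(0,T;BV)$ and $u\in L^1(0,T;C^\beta)$ with any $\beta>0$. No Poincaré inequality and no integrability of $\nabla\cdot u$ are required.

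**Theorem 3 (The gradient field generates its population).** *Let Assumption 1 hold.*

1. *There is a sampler $\phi$ that generates $\rho$. Outside one $\rho_0$-null set, all the maps $\phi_t$ are injective.*
2. *If $X$ is a random trajectory with $\operatorname{law}(X_t)\le C\rho_t$ for all $t$ and some constant $C$, then almost surely $X_t=\phi_t(X_0)$ for all $t$. In particular, the generating sampler is unique up to null sets.*
3. *Let $u$ also be compatible with a population $\rho'$ with $\rho'_0=\rho_0$. If $\rho'\le C\rho$, or if $(\rho',u)$ satisfies Assumption 1 with the same exponents, then $\rho'=\rho$.*

The proof is in Appendices A.1 and A.2. We first show that, seen from almost any trajectory, the density is positive and Hölder continuous in an averaged sense at *every* time. We then use (4) to show that two such trajectories cannot branch.

### 4.2 Relation to piecewise optimal transport

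Consider a partition $0=t_0<\dots<t_K=T$ with largest step $\Delta t$. Let $\phi^{\Delta t}$ be the flow that composes the quadratic optimal maps from $\rho_{t_{j-1}}$ to $\rho_{t_j}$ and moves along geodesics in between.

**Corollary 4 (Composed optimal maps converge).** *Let Assumption 1 hold, and let $u$ have finite and minimal kinetic energy. Then $\sup_t\operatorname{dist}(\phi^{\Delta t}_t,\phi_t)\to0$ in $\rho_0$-probability as $\Delta t\to0$.*

## 5 Regularity of the flow and inference error

We now consider Hölder densities that are bounded below. Section 5.1 establishes the gain of regularity, and Section 5.2 applies it to DICE.

### 5.1 The flow is smoother than its field

**Assumption 2 (Hölder couples).** *The pair $(\rho,u)$ is a gradient couple. There are non-integers $\alpha,\beta>0$ and a constant $M$ such that*
$$\rho_t\ge1/M,\qquad\|\rho_t\|_{C^\alpha}\le M\quad\text{for all }t,\qquad U:=\int_0^T\|u_t\|_{C^\beta}\,dt<\infty .$$

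**Theorem 5 (Regularity and stability of the flow).** *Let Assumption 2 hold with $\alpha+\beta\ge1$. Then exactly one trajectory passes through each point of $[0,T]\times\mathbb T$, and the resulting flow $\phi$ generates $\rho$.*

*If $\alpha+\beta>1$, set $\sigma=\min(\alpha+\beta,\alpha+1,\beta+1)$. Then each $\phi_t$ is a diffeomorphism with*
$$\|\phi_t-\mathrm{id}\|_{C^\sigma}+\|\phi_t^{-1}-\mathrm{id}\|_{C^\sigma}\le Ce^{CU}, \tag{5}$$
*and every absolutely continuous curve $\hat X$ and every $x$ satisfy*
$$|\hat X_t-\phi_t(x)|\le Ce^{CU}\Big(|\hat X_0-x|+\int_0^t\big|\dot{\hat X}_r-u_r(\hat X_r)\big|\,dr\Big). \tag{6}$$
*The constant $C$ depends only on $d,\alpha,\beta,M$.*

Let a learned field $\hat u$ be compatible with a weakly continuous curve of laws $\hat\rho$. When $\alpha+\beta>1$, the superposition principle, (6) and Minkowski's inequality give
$$W_2(\hat\rho_t,\rho_t)\le Ce^{CU}\Big(W_2(\hat\rho_0,\rho_0)+\int_0^t\|\hat u_r-u_r\|_{L^2(\hat\rho_r)}\,dr\Big). \tag{7}$$
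Neither field has to be Lipschitz. Note that the error in (7) is measured under the generated law.

The hypothesis on $u$ can be checked on the sample dynamics. We use the Schauder estimate (Gilbarg and Trudinger, 2001, Chapters 6 and 8): for non-integer $\gamma>0$, $\rho\ge1/M$ and $\|\rho\|_{C^\gamma}\le M$, the solution $s\in H^1(\mathbb T)$ of $\nabla\cdot(\rho\nabla s)=\nabla\cdot m$ satisfies
$$\|\nabla s\|_{C^\gamma}\le C\|m\|_{C^\gamma}. \tag{8}$$
Taking $m=\rho_tv_t$ and $\alpha=\beta=\gamma$ yields the following statement.

**Corollary 6 (Population dynamics are smoother than sample dynamics).** *Let $\gamma>1/2$ be a non-integer. Let $\rho$ be bounded below by a positive constant and bounded in $C^\gamma$, uniformly in time. If some field $v\in L^1(0,T;C^\gamma)$ is compatible with $\rho$, then the minimal-energy field has a unique flow, which consists of diffeomorphisms of class $C^{\min(2\gamma,\gamma+1)}$.*

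For $\gamma<1$, the trajectories of $v$ can branch, and yet the minimal-energy flow is differentiable. For $\gamma>1$, this flow has the regularity of a single optimal transport map, which is one derivative more than the Cauchy–Lipschitz theory gives.

### 5.2 Convergence of DICE trajectories

With exact marginals at the times $t_j$, a minimizer of the DICE loss solves
$$-\nabla\cdot(\rho_{t_j}\nabla\hat s_j)=\frac{\rho_{t_{j+1}}-\rho_{t_{j-1}}}{t_{j+1}-t_{j-1}},\qquad j=0,\dots,K, \tag{9}$$
where $t_{-1}=t_0$ and $t_{K+1}=t_K$ (Blickhan et al., 2025, Section 4.2). Let $\hat s$ be the piecewise linear interpolant of the $\hat s_j$ in time.

**Corollary 7 (Pathwise error of DICE).** *Let $1/2<\gamma<1$. Let $\rho>0$ and some compatible field $v$ belong to $C^\gamma([0,T]\times\mathbb T)$, and let $\phi$ be the minimal-energy flow. For every $0<\gamma'<\gamma$, there is a constant $C$, independent of the partition, such that every trajectory $\hat X$ of $\nabla\hat s$ satisfies*
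$$\sup_t|\hat X_t-\phi_t(\hat X_0)|\le C\,\Delta t^{\gamma'} .$$

## 6 Sharpness of the exponents

Section 6.1 shows what fails below the threshold. Section 6.2 shows that the gain of regularity cannot be improved in general.

### 6.1 Deterministic samplers can collapse

**Theorem 8 (Failure below one derivative in total).** *Let $d\ge2$, let $T,\delta>0$, and let $\alpha,\beta>0$ with $\alpha+\beta<1$. There is a gradient couple, smooth for $t>0$, with $\rho_0=1$ and*
$$\sup_t\big(\|\rho_t-1\|_{C^\alpha}+\|u_t\|_{C^\beta}\big)\le\delta,$$
*that has the following properties.*

1. *For every sampler $\phi$ and every $t>0$, the law $(\phi_t)_\#\rho_0$ is singular with respect to Lebesgue measure.*
2. *The field $u$ is also the minimal-energy field of a population $\rho'\neq\rho$ with $\rho'_0=1$ and $\frac12\rho\le\rho'\le\frac32\rho$.*

*If $\alpha=\beta$, then $\rho$ and $u$ can be chosen in $C^\alpha([0,T]\times\mathbb T)$.*

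Consequently, the condition $\alpha+\beta\ge1$ in Theorem 5 is exact for $d\ge2$. The threshold in Assumption 1 cannot be lowered for any $p$.

The construction uses Stokes drift: after one cycle of a density wave of amplitude $a$, the density is restored but the samples have been sheared by an amount of order $a^2$. We arrange these effective shears in a cascade. This follows the use of random alternating shears by Pierrehumbert (1994) and of shear cascades by Colombo et al. (2023).

### 6.2 Optimality of the gain

**Proposition 9 (Optimality of the exponent).** *Let $d\ge2$, and let $\alpha,\beta>0$ be non-integers with $\alpha+\beta>1$. If $\alpha,\beta<1$, or if $\alpha=\beta$, then (5) fails when $\sigma$ is replaced by any larger exponent.*

## 7 Conclusions

For gradient couples on the torus, the density supplies regularity that the field lacks. More than one derivative in total gives a unique generating flow, and less than one can make deterministic sampling impossible. For Hölder densities bounded below, the same mechanism gives differentiable flows and inference bounds without a Hessian. Our constants depend on the dimension, and we have not treated sampling error. The endpoint $\alpha+\beta=1$ is settled here only under Assumption 2.

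## References

- M. Abdelgalil, T. T. Georgiou (2026). A Ballantine-type factorization of diffeomorphisms. arXiv:2609.06180.
- G. Alberti, S. Bianchini, G. Crippa (2014). A uniqueness result for the continuity equation in two dimensions. *J. Eur. Math. Soc.* 16.
- L. Ambrosio (2004). Transport equation and Cauchy problem for BV vector fields. *Invent. Math.* 158.
- L. Ambrosio, G. Crippa (2014). Continuity equations and ODE flows with non-smooth velocity. *Proc. Roy. Soc. Edinburgh A* 144.
- L. Ambrosio, N. Gigli (2008). Construction of the parallel transport in the Wasserstein space. *Methods Appl. Anal.* 15.
- L. Ambrosio, N. Gigli, G. Savaré (2005). *Gradient Flows in Metric Spaces and in the Space of Probability Measures.* Birkhäuser.
- J. Berman, T. Blickhan, B. Peherstorfer (2026). Leveraging gauge freedom for learning non-gradient population dynamics of stochastic systems. arXiv:2605.25107.
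- S. Bianchini, P. Bonicatto (2020). A uniqueness result for the decomposition of vector fields in $\mathbb R^d$. *Invent. Math.* 220.
- T. Blickhan, J. Berman, A. Stuart, B. Peherstorfer (2025). DICE: Discrete inverse continuity equation for learning population dynamics. arXiv:2507.05107.
- L. Caffarelli (1992). The regularity of mappings with a convex potential. *J. Amer. Math. Soc.* 5.
- L. Caravenna, G. Crippa (2021). A directional Lipschitz extension lemma, with applications to uniqueness and Lagrangianity for the continuity equation. *Comm. PDE* 46.
- N. Champagnat, P.-E. Jabin (2010). Well posedness in any dimension for Hamiltonian flows with non BV force terms. *Comm. PDE* 35.
- M. Colombo, G. Crippa, M. Sorella (2023). Anomalous dissipation and lack of selection in the Obukhov–Corrsin theory of scalar turbulence. *Ann. PDE* 9.
- M. Colombo, E. Hess-Childs, K. Rowan (2026). Effective Lagrangian regularity and the uniqueness threshold for random Hölder velocity fields. arXiv:2608.05931.
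- P. Constantin, W. E, E. Titi (1994). Onsager's conjecture on the energy conservation for solutions of Euler's equation. *Comm. Math. Phys.* 165.
- D. Cordero-Erausquin (1999). Sur le transport de mesures périodiques. *C. R. Acad. Sci. Paris* 329.
- D. Coutand, S. Shkoller (2012). Well-posedness in smooth function spaces for the moving-boundary three-dimensional compressible Euler equations in physical vacuum. *Arch. Ration. Mech. Anal.* 206.
- G. Crippa, C. De Lellis (2008). Estimates and regularity results for the DiPerna–Lions flow. *J. Reine Angew. Math.* 616.
- B. Dacorogna, J. Moser (1990). On a partial differential equation involving the Jacobian determinant. *Ann. Inst. H. Poincaré C* 7.
- G. De Philippis, L. Franchi (2026). Osgood meets Ambrosio–DiPerna–Lions. arXiv:2607.28118.
- R. DiPerna, P.-L. Lions (1989). Ordinary differential equations, transport theory and Sobolev spaces. *Invent. Math.* 98.
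- D. Gilbarg, N. Trudinger (2001). *Elliptic Partial Differential Equations of Second Order.* Springer.
- L. Huysmans (2026). The sharp well-posedness threshold for transport and applications to fluid equations. arXiv:2612.05928.
- Y.-H. Kim, E. Milman (2012). A generalization of Caffarelli's contraction theorem via (reverse) heat flow. *Math. Ann.* 354.
- S. Lisini (2007). Characterization of absolutely continuous curves in Wasserstein spaces. *Calc. Var. PDE* 28.
- K. Neklyudov, R. Brekelmans, D. Severo, A. Makhzani (2023). Action matching: Learning stochastic dynamics from samples. *ICML*.
- R. Pierrehumbert (1994). Tracer microstructure in the large-eddy dominated regime. *Chaos Solitons Fractals* 4.
- P. Schwerdtner, T. Blickhan, B. Peherstorfer (2026). Two-parameter flows for learning population dynamics of physical systems. arXiv:2605.26285.
- Y. Song, J. Sohl-Dickstein, D. Kingma, A. Kumar, S. Ermon, B. Poole (2021). Score-based generative modeling through stochastic differential equations. *ICLR*.
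- A. Stéphanovitch (2024). Smooth transport map via diffusion process. arXiv preprint.
- X. Tolsa (2009). Uniform rectifiability, Calderón–Zygmund operators with odd kernel, and quasiorthogonality. *Proc. London Math. Soc.* 98.
- S. Yi, S. Balakrishnan, G. Mena (2026). Minimax estimation of velocity fields from snapshots and trajectories. arXiv:2612.36014.
- A. Zvonkin (1974). A transformation of the phase space of a diffusion process that removes the drift. *Math. USSR Sb.* 22.

## Appendix A: Proofs

We write $\lesssim$ for an inequality up to a constant that is independent of time, position and scale.

### A.1 Almost every trajectory is regular

Let Assumption 1 hold and fix $0<\eta<(\alpha+\beta-1)/2$. Let $W(x)=c_d(1+|x|^2)^{-(d+3)/2}$ be a probability density on $\mathbb R^d$. It has a finite second moment and satisfies $|\nabla W|\lesssim W$. It changes by a bounded factor under bounded translations and dilations.

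For $0<\ell\le1$, put $W_\ell=\ell^{-d}W(\cdot/\ell)$ and $\bar f_\ell=W_\ell*f$. Given $x$, let $y_1,\dots,y_4$ be independent with density $W_\ell(x-\cdot)$. Suppressing $t$, define
$$o_\ell(x)=\mathbb E|\rho(y_1)-\rho(y_2)|,\qquad e_\ell(x)=\mathbb E\Big[\max_{i,j}|\rho(y_i)-\rho(y_j)|\cdot\max_{i,j}|u(y_i)-u(y_j)|\Big].$$
The inequalities of Minkowski and Hölder give
$$\begin{aligned}
\|\rho-\bar\rho_\ell\|_{L^p}+\|o_\ell\|_{L^p}&\lesssim\ell^\alpha\|\rho\|_{\alpha,p},\\
\|u-\bar u_\ell\|_{L^q}+\|u-P_{\ell^2}u\|_{L^q}&\lesssim\ell^\beta\|u\|_{\beta,q},\\
\|e_\ell\|_{L^1}&\lesssim\ell^{\alpha+\beta}\|\rho\|_{\alpha,p}\|u\|_{\beta,q}.
\end{aligned}\tag{10}$$

Tile $\mathbb T$ by cubes with side comparable to $\ell$. On each cube, $o_\ell$ and $e_\ell$ vary by a bounded factor, and $\bar\rho_\ell$ is at least a constant times the average of $\rho$ over the cube. Therefore
$$\int\frac{\rho}{\bar\rho_\ell}\,f\,dx\lesssim\int f\,dx\qquad\text{for }f\in\{o_\ell,e_\ell\}. \tag{11}$$
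For $|x'-x|\le3\ell$ we have $|\nabla^kG_{\ell^2}(x'-y)|\lesssim\ell^{-k}W_\ell(x-y)$. Hence (2) implies
$$|\nabla^kQ^{\ell^2}(x')|\lesssim\ell^{-k}e_\ell(x),\qquad|x'-x|\le3\ell,\quad 0\le k\le3. \tag{12}$$

We call a trajectory $X$ *regular* if there are $\Lambda<\infty$ and $\ell_0\in(0,1]$ such that the following conditions hold.

- **(R1)** For all $t$, $\ell\le\ell_0$ and $|x-X_t|\le3\ell$, we have $\rho_t^{\ell^2}(x)\ge1/\Lambda$ and $|\nabla^k\rho_t^{\ell^2}(x)|\le\Lambda\ell^{\eta-k}$ for $k=1,2,3$.
- **(R2)** The function $g_X(t)=\int_0^1\ell^{-2}e_\ell(t,X_t)\,d\ell$ is integrable on $[0,T]$.
- **(R3)** $\int_0^T|u_t-u_t^{\ell^2}|(X_t)\,dt\to0$ along $\ell=2^{-n}$.

**Lemma 10.** *A random trajectory with $\operatorname{law}(X_t)\le C\rho_t$ for all $t$ is almost surely regular.*

*Proof.* **Step 1: Measuring the relative oscillation.** Let $\mathcal K$ be the set of $\kappa\in C^1(\mathbb R^d)$ with $\int\kappa=0$ and $|\kappa|+|\nabla\kappa|\le W$. With $\kappa_\ell=\ell^{-d}\kappa(\cdot/\ell)$, set
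$$z_\ell(t,x)=\sup_{\kappa\in\mathcal K}\frac{|\kappa_\ell*\rho_t(x)|}{\bar\rho_\ell(t,x)} .$$
This lower semicontinuous function is a variant of the coefficients of Tolsa (2009). It satisfies $z_\ell\le\min(1,o_\ell/\bar\rho_\ell)$. Along a trajectory, the continuity equation gives
$$\frac{d}{dt}(\kappa_\ell*\rho_t)(X_t)=\int\nabla\kappa_\ell(X_t-y)\cdot\big(u_t(X_t)-u_t(y)\big)\rho_t(y)\,dy,$$
and the same identity holds for $W_\ell$. The quotient rule then gives a bound that is uniform in $\kappa$. Thus $t\mapsto z_\ell(t,X_t)$ is absolutely continuous, with
$$\Big|\frac d{dt}z_\ell(t,X_t)\Big|\lesssim\frac{D_\ell(t,X_t)}{\ell},\qquad D_\ell(x)=|u(x)-\bar u_\ell(x)|+\frac{\mathbb E\big[\rho(y_1)\,|u(y_1)-\bar u_\ell(x)|\big]}{\bar\rho_\ell(x)}. \tag{13}$$

**Step 2: Bounding it uniformly in time.** Let $0<\varepsilon\le1$. At a point $x$ with $z_\ell(x)>\varepsilon$ we have $\bar\rho_\ell(x)\le o_\ell(x)/\varepsilon$. Hence $\rho(y)\le|\rho(y)-\bar\rho_\ell(x)|+o_\ell(x)/\varepsilon$ for every $y$. We use this with $y=x$ and with $y=y_1$. By Jensen's inequality, both
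$$\mathbb E\big[|\rho(y_1)-\bar\rho_\ell(x)|\,|u(y_1)-\bar u_\ell(x)|\big]\quad\text{and}\quad o_\ell(x)\,\mathbb E|u(y_1)-\bar u_\ell(x)|$$
are at most $e_\ell(x)$. It follows that
$$\rho D_\ell\,\mathbf 1_{\{z_\ell>\varepsilon\}}\le\Big(|\rho-\bar\rho_\ell|+\frac{o_\ell}\varepsilon\Big)|u-\bar u_\ell|+\frac2\varepsilon\,\frac\rho{\bar\rho_\ell}\,e_\ell .$$
By (10), (11) and Assumption 1,
$$\int_0^T\!\!\int_{\{z_\ell>\varepsilon\}}\rho D_\ell\,dx\,dt\lesssim\frac{\ell^{\alpha+\beta}}\varepsilon,\qquad \int_0^T\!\!\int_{\{z_\ell>\varepsilon\}}\rho\,dx\,dt\lesssim\frac{\ell^\alpha}\varepsilon .$$
If $z_\ell(t,X_t)$ exceeds $2\varepsilon$ at some time, then it either stays above $\varepsilon$ throughout $[0,T]$ or traverses the interval $[\varepsilon,2\varepsilon]$. Markov's inequality and (13) give
$$\mathbb P\Big(\sup_tz_\ell(t,X_t)>2\varepsilon\Big)\lesssim\varepsilon^{-1}\ell^\alpha+\varepsilon^{-2}\ell^{\alpha+\beta-1}.$$
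With $\varepsilon=\ell^\eta$, the right-hand side is summable over dyadic $\ell$. By the Borel–Cantelli lemma, there is almost surely a finite $\Lambda_1$ such that
$$\sup_tz_\ell(t,X_t)\le\Lambda_1\ell^\eta\qquad\text{for all dyadic }\ell\le1. \tag{14}$$

**Step 3: Verifying the conditions.** The ratio $\bar\rho_{\ell/2}/\bar\rho_\ell$ lies between two positive constants. Moreover, $W_{1/2}-W$ is a multiple of an element of $\mathcal K$. Hence $|\log(\bar\rho_{\ell/2}/\bar\rho_\ell)|\lesssim z_\ell$. Since $\bar\rho_1$ is bounded above and below, summing (14) gives a finite $\Lambda_2$ with
$$1/\Lambda_2\le\bar\rho_\ell(t,X_t)\le\Lambda_2\qquad\text{for all }t\text{ and all }\ell\le1. \tag{15}$$

Let $\lambda$ be dyadic, $\lambda/2\le\ell\le\lambda$ and $|h|\le3\ell$. The kernels $G_{\ell^2}(h+\cdot)-W_\lambda$ and $\lambda^k\nabla^kG_{\ell^2}(h+\cdot)$, $k=1,2,3$, are componentwise bounded multiples of kernels $\kappa_\lambda$ with $\kappa\in\mathcal K$. Thus (14) and (15) imply (R1) for small $\ell_0$.

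Next, (10) and (11) give
$$\mathbb E\int_0^T\!\!\int_0^1\ell^{-2}\,\frac{e_\ell}{\bar\rho_\ell}(t,X_t)\,d\ell\,dt\lesssim\int_0^1\ell^{\alpha+\beta-2}\,d\ell<\infty .$$
Together with (15), this proves (R2).

Finally, (12) and (R1) give $|u-u^{\ell^2}|\le|u-P_{\ell^2}u|+C\Lambda e_\ell$ at $X_t$. By (10) and (11), the time integrals of $|u-P_{\ell^2}u|$ and of $e_\ell/\bar\rho_\ell$ along $X$ have expectations $O(\ell^\beta)$. They therefore tend to zero almost surely along dyadic $\ell$. With (15), this proves (R3). ∎

### A.2 Existence and uniqueness of the generating flow

**Lemma 11.** *Two regular trajectories that meet at some time coincide.*

*Proof.* Let $X,X'$ be regular, with common constants $\Lambda$ and $\ell_0$. Constants below may depend on $\Lambda$ and $\ell_0$, but not on $\tau$. By (R1), (12) and Proposition 1, for $\ell\le\ell_0$ we have on the ball $B(X_t,3\ell)$
$$|\nabla^kb^{\ell^2}|\lesssim\ell^{\eta-1-k}\quad(k\le2),\qquad|\nabla^kF^{\ell^2}|\lesssim\ell^{-2-k}e_\ell(t,X_t)\quad(k\le1). \tag{16}$$
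The same holds for $X'$.

Put $\tau_0=\ell_0^2$, take $\tau<\tau_0$, and define $Z,A,Y$ and $Z',A',Y'$ as in Section 3.2. The bound on $b$ in (16) has integral $O(\theta^{(1+\eta)/2})$ over noise levels up to $\theta$. After decreasing $\ell_0$, a continuity argument therefore gives
$$|Z^\theta_t-X_t|\le\sqrt\theta/4,\qquad|Z'^\theta_t-X'_t|\le\sqrt\theta/4,\qquad\tau\le\theta\le\tau_0. \tag{17}$$
The bound $\theta^{\eta/2-1}$ on $Db^\theta$ is integrable, so $A$ and $A'$ are bounded.

Choose lifts that agree at a meeting time. Consider a time interval around it on which $r:=|X_t-X'_t|\le\ell_0$. Fix $t$ in this interval and let $\theta_*=\max(r^2,\tau)$. By (17), the distance $|Z^{\theta_*}-Z'^{\theta_*}|$ lies in $[r/2,3r/2]$. For $\theta\ge\theta_*$, both points lie in $B(X_t,3\sqrt\theta)$. Grönwall's inequality in $\theta$ and (16) then give
$$C^{-1}r\le|Z^\theta-Z'^\theta|\le Cr,\qquad|A^\theta-A'^\theta|\le Cr\,\theta^{-1/2},\qquad\theta_*\le\theta\le\tau_0. \tag{18}$$
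In particular, $|Y_t-Y'_t|$ is comparable to $r$.

We claim that for all $\theta\in[\tau,\tau_0]$,
$$|A^\theta F^\theta(Z^\theta)-A'^\theta F^\theta(Z'^\theta)|\lesssim r\,\theta^{-3/2}\big(e_{\sqrt\theta}(t,X_t)+e_{\sqrt\theta}(t,X'_t)\big).$$
For $\theta\ge\theta_*$, this follows from (16) and (18). For $\theta<\theta_*$, we bound the two terms separately by (16) and use $\theta^{-1}\le r\theta^{-3/2}$.

Subtracting the two equations (4) now yields
$$|\dot Y_t-\dot Y_t'|\lesssim\big(\|Du_t^{\tau_0}\|_\infty+g_X(t)+g_{X'}(t)\big)|Y_t-Y'_t|+|u_t-u^\tau_t|(X_t)+|u_t-u_t^\tau|(X'_t).$$
The coefficient does not depend on $\tau$. It is integrable by (R2) and because $\|Du_t^{\tau_0}\|_\infty\lesssim\int|u_t|\rho_t\,dx$. At the meeting time we have $Y=Y'$. We apply Grönwall's inequality and let $\tau=4^{-n}\to0$. By (R3) and (18), $X=X'$ on the interval. The set of meeting times is thus open and closed in $[0,T]$. ∎

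*Proof of Theorem 3.* Take a random trajectory with marginals $\rho_t$ from the superposition principle, and condition on its starting point. By Lemmas 10 and 11, for $\rho_0$-almost every $x$ the conditional law is a Dirac mass at a regular trajectory $\phi_\cdot(x)$. This defines a sampler that generates $\rho$. Injectivity follows from Lemma 11.

In statement 2, both $X$ and $\phi_\cdot(X_0)$ are almost surely regular and start at the same point, so they coincide.

If $\rho'\le C\rho$ in statement 3, we apply statement 2 to a random trajectory with marginals $\rho_t'$. In the other case, $(\rho+\rho')/2$ satisfies Assumption 1. Both $\rho$ and $\rho'$ are at most twice this population, so both equal it by the first case. ∎

*Proof of Corollary 4.* We use the compactness argument of Lisini (2007). For $X_0\sim\rho_0$, the curve $X^{\Delta t}=\phi^{\Delta t}(X_0)$ satisfies
$$\mathbb E\int_0^T|\dot X^{\Delta t}_t|^2dt=\sum_j\frac{W_2(\rho_{t_{j-1}},\rho_{t_j})^2}{t_j-t_{j-1}}\le\int_0^T\|u_t\|^2_{L^2(\rho_t)}dt .$$
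The laws of these curves are therefore tight in $C([0,T];\mathbb T)$. Any limit $X$ has marginals $\rho_t$ and obeys the same energy bound.

The field $v_t(x)=\mathbb E[\dot X_t\mid X_t=x]$ is compatible with $\rho$. By Jensen's inequality, its energy is at most that of $u$. Minimality forces $v=u$ and equality in Jensen's inequality, so $X$ is a trajectory of $u$. By Theorem 3, $X=\phi(X_0)$.

Thus $(X_0,X^{\Delta t})$ converges in law to $(X_0,\phi(X_0))$. The first marginal is fixed, so Lusin's theorem turns this into convergence in probability. ∎

### A.3 Regularity and inference error

*Proof of Theorem 5.* In Steps 1–3, we fix $t$ and write $\ell=\sqrt\tau$. For $a\in\mathbb R$, let $S^a$ be the class of families $(f^\tau)_{0<\tau\le1}$ of smooth functions with
$$\|\nabla^kf^\tau\|_\infty\le C_k(1+\ell^{a-k})\qquad\text{for all }k\ge0 .$$
Our constants $C_k$ depend only on $k,d,\alpha,\beta,M$. For quantities that are linear in $u_t$, they carry an additional factor $\|u_t\|_{C^\beta}$.

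**Step 1: Rules for these classes.** Clearly $\nabla S^a\subset S^{a-1}$. For $a\le\alpha$ and $i,j\ge0$,
$$(1+\ell^{\alpha-i})(1+\ell^{a-j})\le4(1+\ell^{a-i-j}). \tag{19}$$
By the product and chain rules, $S^a$ with $a\le\alpha$ is therefore stable under multiplication by $S^\alpha$. It is also stable under composition with maps whose Jacobians lie in $S^\alpha$. A function that is smooth near the closed range of a family in $S^\alpha$ maps this family into $S^\alpha$. The standard heat kernel bounds give $\rho^\tau\in S^\alpha$. Hence $1/\rho^\tau\in S^\alpha$ and $b^\tau\in S^{\alpha-1}$.

If $f\in S^{a-2}$ with non-integer $a>0$, then
$$\int_0^1f^\tau d\tau\in C^a. \tag{20}$$
Indeed, let $n=\lfloor a\rfloor$. The derivatives of $f^\tau$ up to order $n$ are integrable in $\tau$. An increment of the $n$-th derivative of the integral over a step $|h|\le1$ is at most
$$C\int_0^1\ell^{a-2-n}\min(1,|h|/\ell)\,\ell\,d\ell\lesssim|h|^{a-n}.$$
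For $a=1$, the same computation with $n=0$ gives the modulus of continuity $|h|\log(e/|h|)$.

**Step 2: The change of coordinates.** Let $\partial_\tau\Theta^\tau=b^\tau\circ\Theta^\tau$ with $\Theta^1=\mathrm{id}$. The bound $\|Db^\tau\|_\infty\lesssim1+\ell^{\alpha-2}$ is integrable in $\tau$. Thus $D\Theta^\tau$ and its inverse are bounded, and $\Theta^\tau$ converges in $C^1$ to a diffeomorphism $\Theta$ as $\tau\to0$.

We show by induction that $\|\nabla^k\Theta^\tau\|_\infty\lesssim1+\ell^{\alpha+1-k}$ for $k\ge1$. For $k\ge2$, differentiating the equation gives
$$\partial_\tau\nabla^k\Theta^\tau=(Db^\tau\circ\Theta^\tau)\nabla^k\Theta^\tau+R_k .$$
Here $R_k$ is a sum of products of $\nabla^mb^\tau\circ\Theta^\tau$, $m\ge2$, with $m$ lower-order derivatives of $\Theta^\tau$ whose orders add up to $k$. The induction hypothesis and (19) give $|R_k|\lesssim1+\ell^{\alpha-1-k}$. Integration from $1$ to $\tau$ proves the claim, since $\alpha$ is not an integer.

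Hence $D\Theta^\tau$ and its inverse belong to $S^\alpha$. Applying (20) to $b^\tau\circ\Theta^\tau\in S^{\alpha-1}$ bounds $\Theta-\mathrm{id}$ in $C^{\alpha+1}$. The inverse function theorem gives the same bound for $\Theta^{-1}-\mathrm{id}$.

**Step 3: The transformed field.** Let $\sigma=\min(\alpha+\beta,\alpha+1,\beta+1)$ and $\mu=\min(\sigma,2)$. We claim that
$$\|\nabla^kQ^\tau\|_\infty\lesssim(\ell^\mu+\ell^{\sigma-k})\,\|u\|_{C^\beta}. \tag{21}$$
Put $\gamma=\min(\alpha,\beta)$. If $\gamma<1$, then $\sigma=\min(\alpha,1)+\min(\beta,1)$, and (21) follows by placing all derivatives on the kernels in (2).

If $\gamma>1$, then $\sigma=\gamma+1$. Let $n=\lfloor\gamma\rfloor$. We place $\min(k,n)$ derivatives on $\rho$ and $u$ by the product rule, and the remaining ones on the kernels. When $k<n$, both differentiated functions are Lipschitz, which gives $\ell^2$. When $k\ge n$, one of them is Lipschitz and the other is in $C^{\gamma-n}$, which gives $\ell^{1+\gamma-n}\ell^{n-k}$. This proves (21).

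Thus $\ell^{-\mu}Q^\tau\in S^{\sigma-\mu}$, where $\sigma-\mu\le\alpha$. By Proposition 1 and Step 1, $\ell^{-\mu}F^\tau\in S^{\sigma-\mu-2}$, and so $F^\tau\in S^{\sigma-2}$. Define
$$w_t=u_t^1-\int_0^1(D\Theta^\tau_t)^{-1}\,(F^\tau_t\circ\Theta_t^\tau)\,d\tau .$$
The integrand lies in $S^{\sigma-2}$. By (20), $\|w_t\|_{C^\sigma}\le C\|u_t\|_{C^\beta}$ if $\alpha+\beta>1$, in which case $\sigma$ is not an integer. If $\alpha+\beta=1$, then $w_t$ is log-Lipschitz with constant $C\|u_t\|_{C^\beta}$.

**Step 4: Conclusion.** Apply Proposition 2 with $\tau_0=1$ to an absolutely continuous curve $\hat X$. There we have $Y_t=(\Theta^\tau_t)^{-1}(\hat X_t)$, $Z^\theta_t=\Theta_t^\theta(Y_t)$ and $A_t^\theta=D\Theta^\theta_t(Y_t)^{-1}$. For almost every $t$, $u^\tau_t\to u_t$ uniformly as $\tau\to0$. The right-hand side of (4) is bounded by $C(\|u_t\|_{C^\beta}+|\dot{\hat X}_t|)$. Dominated convergence in the integrated form of (4) shows that the limit $Y_t=\Theta_t^{-1}(\hat X_t)$ is absolutely continuous, with
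$$\dot Y_t=w_t(Y_t)+D\Theta_t(Y_t)^{-1}\big(\dot{\hat X}_t-u_t(\hat X_t)\big). \tag{22}$$

Trajectories of $u$ exist by Carathéodory's theorem, and (22) maps them to trajectories of $w$. The latter are unique by Osgood's criterion. If $\xi_t$ denotes the flow of $w$, then
$$\phi_t=\Theta_t\circ\xi_t\circ\Theta_0^{-1}.$$
The superposition principle and uniqueness show that $\phi$ generates $\rho$. For $\sigma>1$, the classical estimates for flows of $L^1(0,T;C^\sigma)$ fields bound $\xi_t^{\pm1}-\mathrm{id}$ in $C^\sigma$ by $Ce^{CU}$. Since $\sigma\le\alpha+1$, Step 2 gives (5). Grönwall's inequality in (22) gives (6). ∎

*Proof of Corollary 7.* Let $m=\rho v$, and let $\bar m_j$ be its average over $[t_{j-1},t_{j+1}]$. Equation (9) reads $\nabla\cdot(\rho_{t_j}\nabla\hat s_j)=\nabla\cdot\bar m_j$. The minimal-energy field satisfies $\nabla\cdot(\rho_tu_t)=\nabla\cdot m_t$, and it is bounded in $C^\gamma$ by (8). Hence
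$$\nabla\cdot\big(\rho_{t_j}(\nabla\hat s_j-u_t)\big)=\nabla\cdot\big(\bar m_j-m_t+(\rho_t-\rho_{t_j})u_t\big).$$
For $|t-t_j|\le\Delta t$, the field on the right is $O(\Delta t^\gamma)$ in the supremum norm and $O(1)$ in $C^\gamma$. By interpolation, it is $O(\Delta t^{\gamma'})$ in $C^{\gamma-\gamma'}$. Estimate (8) with exponent $\gamma-\gamma'$ gives $\|\nabla\hat s_t-u_t\|_\infty\lesssim\Delta t^{\gamma'}$. The claim now follows from (6). ∎

### A.4 Counterexamples

We work in two dimensions. For $d>2$, all functions are taken independent of the remaining coordinates. Let $\chi(r)=1+\cos r$, and let $\mathbf e_1,\mathbf e_2$ be the coordinate vectors.

**Lemma 12 (A density cycle produces a shear).** *For small $a>0$, there is a smooth gradient couple $(\varrho^a,v^a)$ on $[0,1]$ that equals $(1,0)$ near both endpoints. It satisfies $\|\varrho^a-1\|_{C^1}+\|v^a\|_{C^1}\lesssim a$, with norms in space and time. Its time-one map $H_a$ preserves Lebesgue measure, and for all $N\ge1$,*
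$$|H_a^N(x)-x-Na^2\chi(x_2)\mathbf e_1|\lesssim Na^3(1+Na^2). \tag{23}$$

*Proof.* Choose $c_1,c_2\in C_c^\infty(0,1)$ with $\int c_1\dot c_2\,dt=1/2$. Set
$$f=\chi(x_2)\cos x_1,\qquad g=\chi(x_2)\sin x_1,\qquad\psi_t=c_1(t)f+c_2(t)g,\qquad\varrho^a=1-a\Delta\psi .$$
The compatible gradient field solves $\nabla\cdot(\varrho^av^a)=a\Delta\dot\psi$. It depends smoothly on $(a,t,x)$ near $a=0$, and $v^a=a\nabla\dot\psi+a^2\nabla\tilde\psi+O(a^3)$ for a smooth function $\tilde\psi$.

Its flow is $x+a\nabla\psi_t(x)+O(a^2)$. Expanding to the next order gives $H_a=\mathrm{id}+a^2V+O(a^3)$ in $C^1$, where
$$V=\int_0^1\big(D^2\dot\psi\,\nabla\psi+\nabla\tilde\psi\big)\,dt=\tfrac12\big(D^2g\,\nabla f-D^2f\,\nabla g\big)+\nabla\!\int_0^1\tilde\psi\,dt .$$
Direct differentiation gives
$$D^2g\,\nabla f-D^2f\,\nabla g=(\chi^2+\chi'^2)(x_2)\,\mathbf e_1=2\chi(x_2)\,\mathbf e_1 .$$
Since $\varrho^a_0=\varrho^a_1=1$, the map $H_a$ preserves Lebesgue measure, and so $\nabla\cdot V=0$. The periodic function $\int_0^1\tilde\psi\,dt$ is then harmonic, hence constant. Thus $V=\chi(x_2)\mathbf e_1$.

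The $j$-th iterate of the shear $\mathrm{id}+a^2V$ is $\mathrm{id}+ja^2V$, and its Lipschitz constant is at most $1+ja^2$. Replacing the factors of $H_a^N$ by this shear one at a time gives (23). ∎

*Proof of Theorem 8.* **Step 1: The cascade.** Choose $\alpha'>\alpha$ and $\beta'>\beta$ with $\alpha'+\beta'<1$, taking $\alpha'=\beta'$ if $\alpha=\beta$. Set
$$k_n=2^n,\qquad a_n=k_n^{-\alpha'},\qquad\lambda_n=k_n^{\beta'-\alpha'-1},\qquad L_n=\lceil n^5a_n^{-2}\rceil,\qquad t_n=\sum_{j>n}L_j\lambda_j .$$
The series converges because $L_j\lambda_j\lesssim j^52^{-j(1-\alpha'-\beta')}$. Fix a large $n_0$ with $t_{n_0-1}<T$. Let $i(n)=2$ for even $n$ and $i(n)=1$ for odd $n$. Choose $\omega_n$ uniformly in $[0,2\pi]$ and $N_n$ uniformly in $\{1,\dots,L_n\}$, all independently.

Stage $n\ge n_0$ occupies the interval $[t_n,t_{n-1}]$. It begins with $N_n$ cycles of
$$\rho=\varrho^{a_n}\Big(\frac{t-t_n}{\lambda_n},\,k_nx+\omega_n\mathbf e_{i(n)}\Big),\qquad u=\frac1{k_n\lambda_n}\,v^{a_n}\Big(\frac{t-t_n}{\lambda_n},\,k_nx+\omega_n\mathbf e_{i(n)}\Big).$$
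Here the couple of Lemma 12 is extended periodically in time, and the roles of its two coordinates are exchanged for odd $n$. At all other times, $(\rho,u)=(1,0)$.

During stage $n$, we have $\|\rho_t-1\|_{C^\alpha}\lesssim k_n^{\alpha-\alpha'}$ and $\|u_t\|_{C^\beta}\lesssim k_n^{\beta-\beta'}$. For large $n_0$, this gives a gradient couple with the required bound, and $\rho$ is bounded above and below. If $\alpha=\beta$, then $\lambda_n=1/k_n$, so the same summable bounds hold for the Hölder norms in space and time.

By (23), the map of stage $n$ is
$$x\mapsto x+k_n^{-1}N_na_n^2\,\chi(k_nx_{i(n)}+\omega_n)\,\mathbf e_{i(n-1)}+O(k_n^{-1}n^{10}a_n). \tag{24}$$

**Step 2: Separation passes to larger scales.** Call two points $x,x'$ *$n$-separated* if $k_n(x-x')_{i(n)}$ has distance at least $n^{-2}$ from $2\pi\mathbb Z$. We claim that stage $n$ maps a given $n$-separated pair to an $(n-1)$-separated pair with probability at least $1-Cn^{-2}$.

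Let $D=\chi(k_nx_{i(n)}+\omega_n)-\chi(k_nx'_{i(n)}+\omega_n)$. The formula for a difference of cosines gives $|D|\ge\frac2\pi n^{-2}|\sin(\omega_n+c)|$, with $c$ depending only on the pair. Hence $|D|\ge\frac2\pi n^{-4}$ outside an event of probability at most $n^{-2}$.

Fix such an $\omega_n$ and ignore the error term in (24). As $N_n$ varies, $k_{n-1}$ times the new difference in coordinate $i(n-1)$ runs through an arithmetic progression. Its spacing is $a_n^2|D|/2\le n^{-2}$, and $L_n$ times the spacing is at least $n/\pi\ge2\pi$. The fraction of its terms within $3n^{-2}$ of $2\pi\mathbb Z$ is therefore $O(n^{-2})$. The error term changes these values by $O(n^{10}a_n)=o(n^{-2})$. This proves the claim.

**Step 3: Choosing a realization.** For $m\ge2$, let $j_m=\max(m^4,n_0)$. For $n>j_m$, the $m$ points
$$x^{(l)}=x+\frac{2\pi l}{mk_n}\mathbf e_{i(n)},\qquad l=0,\dots,m-1,$$
are pairwise $n$-separated. Start trajectories from them at time $t_n$. Let $B_{n,m}$ be the set of $x$ for which some pair fails to be $j_m$-separated at time $t_{j_m}$. Step 2 and the independence of the stages give
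$$\mathbb E|B_{n,m}|\lesssim m^2\sum_{j>j_m}j^{-2}\lesssim m^{-2}.$$
By Fatou's lemma, $\sum_m\liminf_n|B_{n,m}|$ is almost surely finite. We fix a realization for which it is finite.

**Step 4: The backward flow is not injective on any set of positive measure.** The field is bounded, and it is smooth for $t>0$. Hence exactly one trajectory ends at a given point $y$ at time $T$. Let $\Pi(y)$ be its starting point. The map $\Pi$ is the uniform limit of the backward flows from $T$ to $t_n$, so it is continuous and preserves Lebesgue measure.

Suppose that $\Pi$ is injective on a compact set $E$. For $x\notin B_{n,m}$, the trajectories of Step 3 end at points $y^{(l)}$ whose mutual distances are at least some $c_m>0$. This constant is independent of $n$, because the flow from $t_{j_m}$ to $T$ is a fixed diffeomorphism. On the other hand, the points $\Pi(y^{(l)})$ are within $2\pi/k_n+2t_n\|u\|_\infty$ of each other.

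The inverse of $\Pi|_E$ is uniformly continuous. For large $n$, at most one of the points $y^{(l)}$ can therefore lie in $E$. Each map $x\mapsto y^{(l)}$ preserves Lebesgue measure, so integration over $x$ gives
$$m|E|\le1+m|B_{n,m}| .$$
Dividing by $m$, taking the lower limit in $n$ and letting $m\to\infty$ gives $|E|=0$. By inner regularity, every Borel set on which $\Pi$ is injective is null.

**Step 5: Conclusion.** For a sampler $\phi$, we have $\Pi\circ\phi_T=\mathrm{id}$ almost everywhere. Thus $(\phi_T)_\#\rho_0$ is carried by the Borel set $\{y:\phi_T(\Pi(y))=y\}$. On this set $\Pi$ is injective, so the set is null. Since the flow from any $t>0$ to $T$ is a diffeomorphism, statement 1 follows.

By Step 4, the identity is not almost everywhere a function of $\Pi$. Hence there is a Borel function $\zeta$, not almost everywhere zero, with $|\zeta|\le1/2$ and $\mathbb E[\zeta\mid\Pi]=0$ under Lebesgue measure. Let $\rho'_t$ be the law at time $t$ of the trajectory whose endpoint has density $1+\zeta$. Then $u$ is compatible with $\rho'$, and
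$$\rho'_0=1,\qquad\rho'_T=1+\zeta\ne\rho_T,\qquad\tfrac12\rho\le\rho'\le\tfrac32\rho .$$
Since $u$ is a bounded gradient field, it is the minimal-energy field of $\rho'$. This is statement 2. ∎

*Proof of Proposition 9.* We may take $T=1$. Suppose first that $\alpha,\beta<1$, so that $\sigma=\alpha+\beta$. For a large integer $k$, run $N=\lfloor k^{1+\alpha-\beta}\rfloor$ cycles of Lemma 12 at spatial frequency $k$ with amplitude $a=k^{-\alpha}$. The velocity has size $O(aN/k)=O(k^{-\beta})$, so Assumption 2 holds with $M$ and $U$ bounded independently of $k$. Since $Na^2\le1$, estimate (23) gives
$$\phi_1(x)-x=k^{-1}Na^2\big(\chi(kx_2)\mathbf e_1+O(a)\big).$$
The second difference of $\phi_1$ at $x=0$ with step $\pi\mathbf e_2/k$ therefore has size at least $ck^{-\sigma}$. For $\sigma<\sigma'<2$, this gives $\|\phi_1-\mathrm{id}\|_{C^{\sigma'}}\ge ck^{\sigma'-\sigma}$, which is unbounded.

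It remains to treat $\alpha=\beta>1$, for which $\sigma=\alpha+1$. Take a positive density $\rho_0\in C^\alpha$ that belongs to no higher Hölder class, and let $\rho_t=(1-t)\rho_0+t$. The field $\nabla\Delta^{-1}(\rho_0-1)/\rho_t$ is compatible, so Assumption 2 holds for the minimal-energy field by (8). Its flow satisfies $\det D\phi_1=\rho_0$. Hence $\phi_1$ belongs to no Hölder class above $C^{\alpha+1}$. ∎
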